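# Worth One Test Example, but Not Two: Estimating the Loss of an ERM Across Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger showed that certain empirical risk minimizers (ERMs) have no tight generalization bound, even one tailored to the algorithm. Their hard distributions, like those in later work, are tuned to the sample size, and a few more examples remove the difficulty. We ask how much of the impossibility survives without this tuning.

For every $N$ we construct a single realizable distribution, known up to the order of its features, on which no ERM for single-feature classifiers has an estimable loss at any sample size between a constant and $N$. Every estimator has mean squared error at least $3/64-\eta$, where $\eta>0$ is arbitrarily small. Two test examples would give a smaller error. Conversely, every class has an ERM whose loss can be estimated with mean squared error $1/16+o(1)$ on average over sample sizes, which is what one test example gives.

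We also show that a proper learner may need $\Omega(\varepsilon^{-2}/\log N)$ training mistakes for its loss to be estimable to accuracy $\varepsilon$, while $O(\varepsilon^{-2})$ always suffice. The lower bound for ERMs extends to ReLU networks with bounded integer weights in sufficiently high input dimension.

## 1 Introduction

A generalization bound uses the training set $S$ to make a claim about the population loss of a learned hypothesis. If the bound is tight, it provides an *estimator* $\mathcal E$ such that, with high probability,

$$\big|\mathcal E(S)-L_{\mathcal D}(\mathcal A(S))\big|\le\varepsilon. \tag{1}$$

A lower bound for estimators therefore applies to every generalization bound, including bounds designed for the specific algorithm $\mathcal A$.

Gastpar et al. [1] used this observation to prove a trade-off between learnability and estimability. Their main example is the class of linear functions over $\mathbb F_q$. For ERMs biased towards a subspace and for large $q$, they show that (1) fails with probability close to $1/2$, even when $\varepsilon$ is close to $1/2$.

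The example is delicate. At sample size $n$, the inputs are uniform and the target is a linear function of $n+1$ coordinates. Given $n+1+r$ examples from the same distribution, the target is determined except with probability $q^{-r}$, and the loss of any hypothesis can then be computed exactly. The subsequent constructions in [2, 3] also use a number of candidate targets matched to $n$. This leaves open the possibility that a well-chosen ERM is inestimable only at a few unlucky sample sizes.

> **Question 1.** Can one learning problem make every ERM inestimable throughout an arbitrarily long range of sample sizes? If so, how large can the estimation error be?

A learner that sets aside a validation set is estimable, but it may misclassify the examples it set aside. This suggests measuring the cost of estimability in training mistakes.

> **Question 2.** How many training mistakes must a proper learner be allowed for its loss to be estimable to accuracy $\varepsilon$?

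## 2 Our Contributions

We answer Question 1 up to a factor of $4/3$ in mean squared error, and Question 2 up to a logarithm. Table 1 summarizes the results. Proofs are deferred to the appendices.

| Quantity | Necessary for some class | Sufficient for every class |
|---|---|---|
| Mean squared error for an ERM | $3/64-o(1)$ (Theorem 1) | $1/16+o(1)$ (Theorem 2) |
| Failure probability for an ERM, $\frac14\le\varepsilon<\frac12$ | $(1-2\varepsilon)/e$ (Theorem 1) | $1-2\varepsilon+o(1)$ (Theorem 2) |
| Training mistakes for small accuracy $\varepsilon$ | $\Omega(\varepsilon^{-2}/\log N)$ (Theorem 3) | $O(\varepsilon^{-2})$ (validation set) |

*Table 1: Worst-case performance on one distribution, averaged over sample sizes up to a large $N$.*

### 2.1 Empirical Risk Minimizers

Our lower bounds use *dictators*, the classifiers that output one input feature.

**Theorem (Informal Version of Theorems 1 and 2).** *There is a distribution such that, when its features are listed in random order, the loss of every ERM for dictators is harder to estimate from the whole training set than from two test examples. This holds at every sample size in an arbitrarily long range. The same statement with one test example is false for every class.*

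The estimator may know both the algorithm and the distribution, apart from the order of the features. No assumption is made about the algorithm's inductive bias.

### 2.2 Learners That Make Training Mistakes

**Theorem (Informal Version of Theorem 3).** *For dictators of VC dimension $d$, a proper learner that makes at most $k$ training mistakes has estimation error $\Omega(1/\sqrt{1+k\log d})$. One prior over distributions witnesses this at all sample sizes $k<n\le d/160$.*

Theorem 4 transfers the lower bound for ERMs to quantized ReLU networks of any fixed width and depth.

## 3 Related Work

The closest results are the following three.

- Theorems 4 and 5 of [1] concern ERMs with a linear bias. The input marginal is the same for all $n$, but the collection of targets changes with $n$.
- Theorem 2 of [2] concerns any rule that interpolates a set of $2^n+1$ nearly orthogonal functions.
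- Feldman et al. [3] consider selecting the empirically best of $2^n+1$ binary features, where one randomly placed feature is perfect and the others are fair coins. They prove that the mean squared error is at least $1/64$ at sample size $n$.

Inestimability of all ERMs for a class at *one* prescribed sample size is thus known. The use of dictators with a random placement of features is due to [3]. What is new here is a lower bound that holds across sample sizes on one problem, the nearly matching converse, and the trade-off with training mistakes.

Bartlett and Long [4] prove failures of model-dependent bounds at many sample sizes, using distributions that depend on the sample size. Nachum et al. [5] prove lower bounds for every ERM, but only for the cross-validation estimator. Talwar [6] studies evaluation when the training algorithm is unknown. Campi and Garatti [7] obtain two-sided risk bounds for compression schemes under structural assumptions.

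Several of our tools are classical. Theorem 2 combines learning by enumeration [8], the use of later examples to test a hypothesis that has not changed [9], and the minimax estimator of Hodges and Lehmann [10]. Theorem 3 uses the fact that selection based on observed data does not alter a posterior distribution; see Dawid [11].

## 4 Preliminaries

Hypothesis classes are finite, and $L_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}(h(x)\ne y)$. A distribution is *realizable* if some $h\in\mathcal H$ has loss zero.

An algorithm is *proper* if it outputs a member of $\mathcal H$. It is an *ERM* if, in addition, its output minimizes the number of training mistakes. An *estimator* is any function $\mathcal E$ from samples to $[0,1]$. Algorithms and estimators are defined for all sample sizes, and the estimator may depend on the algorithm. We write

$$\Delta=\mathcal E(S)-L_{\mathcal D}(\mathcal A(S)).$$

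We state the results for deterministic algorithms. Fixing the random seed extends the lower bounds to randomized algorithms, even if the estimator sees the seed. Theorems 1 and 4 also hold under the convention of [1], in which the loss is averaged over the seed.

**Definition 1 (dictators).** $\mathrm{Dict}_M$ is the class of functions $x\mapsto x_j$, $j\in[M]$, on $\{0,1\}^M$. Its VC dimension is $\lfloor\log_2M\rfloor$. For a distribution $\mathcal D$ and a permutation $\sigma$ of $[M]$, $\mathcal D_\sigma$ is the law of $((x_{\sigma(1)},\dots,x_{\sigma(M)}),y)$ for $(x,y)\sim\mathcal D$.

**Definition 2 (estimation error across sample sizes).**

$$\mathsf V(\mathcal H,N)=\inf_{\text{ERM }\mathcal A}\ \inf_{\mathcal E}\ \sup_{\text{realizable }\mathcal D}\ \frac1N\sum_{n=1}^N\mathbb E_{S\sim\mathcal D^n}\,\Delta^2 .$$

As a benchmark, the minimax mean squared error for estimating a Bernoulli mean from $r$ observations is $v_r=1/(4(1+\sqrt r)^2)$ [10]. This is the guarantee provided by $r$ test examples. In particular, $v_1=1/16$ and $v_2<0.0429$.

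## 5 One Distribution Makes Every ERM Inestimable Across Sample Sizes

**Theorem 1.** *Fix a rational $p\in(0,1)$, and fix $\xi\in(0,1)$, $0<\varepsilon<p/2$ and $\eta>0$. There is an $n_0$ such that, for every $N$ and all sufficiently large $M$, some $\mathrm{Dict}_M$-realizable distribution $\mathcal D$ has the following property.*

*For every ERM, every estimator and every $n_0\le n\le N$, if $\sigma$ is uniformly random and $S\sim\mathcal D_\sigma^n$, then*

1. $\mathbb E\,\Delta^2\ \ge\ p^2\,\xi^{1/(1-p)}(1-\xi)-\eta$;
2. $\mathbb P(|\Delta|>\varepsilon)\ \ge\ \xi^{p/(1-p)}\min\{\xi,1-\xi\}-\eta$.

Taking $p=2/3$ and $\xi=3/4$ in Item 1 gives $3/64-\eta$.

For $\varepsilon\in[1/4,1/2)$, take $p=\xi$ slightly above $2\varepsilon$ in Item 2. Since $p^{p/(1-p)}>1/e$, the failure probability exceeds $(1-2\varepsilon)/e$ for small $\eta$. So every nontrivial accuracy is ruled out, already with binary labels.

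### 5.1 Discussion of Theorem 1

An ERM must choose among features that are identical on the sample. When the features are randomly ordered, its choice is uniform among them. By duplicating features, we can therefore control which kind of feature every ERM selects.

We arrange the features in levels, with many more copies at earlier levels. Level $m$ contains *blocks*, which have accuracy $p$, and *memorizers*, which are correct on exactly $m$ points of a large space. With constant probability, no block from a level below $n$ fits a sample of size $n$. The ERM then selects a level-$n$ block if one fits, and a memorizer of the sample otherwise. Its loss is about $1-p$ in the first case and about $1$ in the second.

The main task is to hide which case occurred. The estimator can count the features that fit each of the $2^n$ subsamples. We choose the numbers of memorizers so that these counts carry no information about the case. Memorizers of size $m$ do not affect the count for any larger set, so this can be arranged for all sample sizes at once by working downwards from $N$.

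All labels in our constructions equal $1$. Complementing both $x$ and $y$ with probability $1/2$ balances the labels and preserves the results.

### 5.2 The Lower Bound Is Nearly Optimal

Fix an ordering of $\mathcal H$, and let $\mathcal A_\prec$ return the first hypothesis consistent with the sample. Let $\mathrm{LOO}(S)$ be the fraction of examples that $\mathcal A_\prec$ misclassifies when trained on the others.

**Theorem 2.** *For every class $\mathcal H$, over any label set, the following hold for $\mathcal A_\prec$.*

1. *The estimator $\mathcal E(S)=\frac14+\frac12\mathrm{LOO}(S)$ satisfies, for every realizable distribution and every $N$,*
$$\frac1N\sum_{n=1}^N\mathbb E\,\Delta^2\le\frac1{16}+\frac9{16N}.$$
2. *For each $\varepsilon\in[1/4,1/2)$, there is an estimator that satisfies, for every realizable distribution and every $N$,*
$$\frac1N\sum_{n=1}^N\mathbb P(|\Delta|>\varepsilon)\le1-2\varepsilon+\frac1N.$$

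If linear functions are ordered by the position of their last nonzero coefficient, then $\mathcal A_\prec$ has a linear bias in the sense of [1]. Item 2 therefore shows that the parameters of [1, Theorem 4] for large $q$ cannot be attained across all sample sizes by one collection of distributions.

**Corollary 1.**

$$v_2<\frac3{64}\le\liminf_{N\to\infty}\ \sup_{\mathcal H}\mathsf V(\mathcal H,N)\le\limsup_{N\to\infty}\ \sup_{\mathcal H}\mathsf V(\mathcal H,N)\le\frac1{16}=v_1 .$$

## 6 Proper Learners Face a Trade-Off Between Fit and Estimability

A second construction gives weaker constants, but it tolerates training mistakes and reaches sample sizes linear in the VC dimension.

**Theorem 3.** *Let $0\le k<N$ and $M\ge2^{160N}$, and put*

$$t=5+\Big\lceil\log_2\sum_{i=0}^k\binom Ni\Big\rceil\le6+k\log_2(N+1).$$

*There is a prior $\Pi$ over $\mathrm{Dict}_M$-realizable distributions with the following property. Let $\mathcal A$ be any proper algorithm that makes at most $k$ training mistakes on realizable samples. For every estimator, every $\varepsilon>0$ and every $k<n\le N$,*

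$$\mathbb P_{\mathcal D\sim\Pi,\ S\sim\mathcal D^n}\big(|\Delta|\le\varepsilon\big)\le\frac1{40}+175\,\varepsilon\sqrt t .$$

For small $\varepsilon$, success probability $1/2$ thus requires $k=\Omega(\varepsilon^{-2}/\log N)$, even on average over these sample sizes. In the other direction, run an ERM on all but $k$ examples and evaluate it on those $k$. This makes at most $k$ training mistakes and has mean squared error at most $1/(4k)$.

For $k=0$, the range of sample sizes is optimal up to a constant factor. Indeed, every ERM has loss at most $\varepsilon$ except with probability $Me^{-\varepsilon n}$.

### 6.1 Limitations for Quantized Neural Networks

A lower bound that holds at every sample size survives mixing with other examples, even though the number of hard examples becomes random. We can therefore add examples that force a richer class to behave like dictators.

Fix an integer $B\ge2$ and hidden widths $r_1,\dots,r_\ell$. Let $\mathrm{Net}_M$ be the class of classifiers $\mathbf 1[f(x)>0]$, where $f:\mathbb R^M\to\mathbb R$ is a fully connected ReLU network with these widths and an affine output neuron. All weights and biases are integers in $[-B,B]$.

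**Theorem 4.** *For every $\eta>0$ there is an $n_1$ such that, for every $N$ and all sufficiently large $M$, some $\mathrm{Net}_M$-realizable distribution $\mathcal D'$ has the following property. For every ERM for $\mathrm{Net}_M$, every estimator and every $n_1\le n\le N$, if $\sigma$ is uniformly random and $S\sim(\mathcal D'_\sigma)^n$, then $\mathbb E\,\Delta^2\ge3/64-\eta$.*

This covers every training procedure that returns a network in the class with zero training error.

## 7 Conclusions

Inestimability does not depend on an unlucky sample size. For some classes, the requirement to fit the data forces it on every proper learner throughout an arbitrarily long range. Across sample sizes, the worst-case value of the training set for estimating the loss of a well-chosen ERM lies between that of one test example and that of two.

These are worst-case constructions. The input dimension is doubly exponential in $N$ in Theorems 1 and 4, and exponential in Theorem 3. Theorem 4 also uses high-precision inputs. We do not know whether polynomial input length suffices. The exact constant in Corollary 1 and the necessity of the logarithm in Theorem 3 also remain open.

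## Appendix A: Randomly Ordered Features

When all labels equal $1$, a sample is a binary $n\times M$ matrix. The *pattern* of a column is the set of rows in which it equals $1$. The *histogram* $G$ records the number $G(P)$ of columns with each pattern $P\subseteq[n]$.

**Lemma 1.** *Let $\Theta$ be a random object that determines a matrix $S^0$ with histogram $G$. Let $\sigma$ be an independent uniform permutation, and let column $j$ of $S$ be column $\sigma(j)$ of $S^0$.*

1. *Given $\Theta$, the matrix $S$ is uniform among the matrices with histogram $G$.*
2. *Given $(\Theta,S)$, each $\sigma(j)$ is uniform among the columns of $S^0$ that equal column $j$ of $S$.*

*Proof.* Fix $\Theta$ and a matrix $S'$ with histogram $G$. A permutation produces $S'$ exactly when, for every $P$, it maps the columns of $S'$ with pattern $P$ bijectively to those of $S^0$. There are $\prod_PG(P)!$ such permutations, regardless of $S'$, which proves Item 1. Given $S=S'$, each of these bijections is uniform, which proves Item 2. ∎

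Item 2 also applies to an index $j$ chosen as a function of $S$.

## Appendix B: Proof of Theorem 1

Put $\lambda=\ln(1/\xi)$ and $R_m=\lceil\lambda p^{-m}\rceil$, and define

$$a_n=(1-p^n)^{R_1+\dots+R_{n-1}},\qquad \xi_n=(1-p^n)^{R_n}.$$

We have $p^nR_n\to\lambda$ and $p^n\sum_{m<n}R_m\to\lambda p/(1-p)$. Hence $\xi_n\to\xi$ and $a_n\to\xi^{p/(1-p)}$. Choose $n_0$ so that, for $n\ge n_0$, both $a_np^2\xi_n(1-\xi_n)$ and $a_n\min\{\xi_n,1-\xi_n\}$ are within $\eta/2$ of their limits.

Fix $\gamma\in(0,1)$ with $5\sqrt\gamma\le\eta/2$ and $\sqrt\gamma<p/2-\varepsilon$.

### B.1 The Underlying Space

Let $\nu_m$ be the law of a $\mathrm{Bin}(R_m,p^m)$ variable conditioned to be positive. Its probabilities are rational. We can therefore choose an integer $K\ge N^2/\gamma$ and maps $\phi_m:\mathbb Z_K\to[R_m]$, for $m\in[N]$, that send the uniform distribution to $\nu_m$.

Let $\Omega$ be the finite probability space whose points have the following independent coordinates. For each level $m\in[N]$ there are $R_m$ Bernoulli$(p)$ bits and one uniform element $u_m\in\mathbb Z_K$. Every point has mass at most $1/K$.

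Each level-$m$ bit defines a *level-$m$ block*, the set on which that bit is $1$. For $T\subseteq\Omega$, let $j_m(T)$ be the number of level-$m$ blocks containing $T$. For $|T|=m\in[N]$, define

$$\hat\jmath(T)=\begin{cases}j_m(T)&\text{if }j_m(T)\ge1,\\[2pt] \phi_m\big(\sum_{\omega\in T}u_m(\omega)\big)&\text{otherwise.}\end{cases}$$

Thus $\hat\jmath(T)\ge\max\{1,j_m(T)\}$.

### B.2 The Features

We build a list of subsets of $\Omega$, with repetitions. Start with one copy of $\Omega$. For $m=N,N-1,\dots,1$, perform the following stage.

1. Let $V_m$ be the current length of the list, and put $W_m=\lceil V_m/\gamma\rceil$. For each $m$-element set $T$, let $Y_m(T)\le V_m$ be the number of current entries containing $T$.
2. Append $W_m$ copies of every level-$m$ block.
3. For each $m$-element set $T$, append
$$V_m-Y_m(T)+W_m\big(\hat\jmath(T)-j_m(T)\big)$$
copies of $T$. This number is a nonnegative integer.

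Finally, pad the list with empty sets to obtain $C_1,\dots,C_M$. To sample from $\mathcal D$, draw $\omega\in\Omega$ and set $x_j=\mathbf 1[\omega\in C_j]$ and $y=1$. The entry $\Omega$ makes $\mathcal D$ realizable.

Let $Z(T)$ be the number of entries of the final list that contain $T$. For $|T|=m\in[N]$,

$$Z(T)=V_m+W_m\,\hat\jmath(T)+\sum_{i<m}W_i\,j_i(T). \tag{2}$$

To verify this, note that the entries present before stage $m$ contribute $Y_m(T)$. The blocks and the copies of $T$ added at stage $m$ raise the count to $V_m+W_m\hat\jmath(T)$, and no other $m$-element set contains $T$. At a stage $i<m$, only the blocks can contain $T$.

### B.3 What the Sample Reveals

Fix $n_0\le n\le N$. Let $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$ be the independent points underlying the sample, and let $T$ be the set they form. Define:

- $U$, the collection of all their coordinates at levels below $n$;
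- $H=\mathbf 1[j_n(T)\ge1]$;
- $\hat J=j_n(T)$ if $H=1$, and $\hat J=\phi_n(\sum_{i=1}^nu_n(\omega_i))$ otherwise.

The variable $j_n(T)$ has law $\mathrm{Bin}(R_n,p^n)$, so $\mathbb P(H=0)=\xi_n$. Given either value of $H$, the law of $\hat J$ is $\nu_n$. The pair $(H,\hat J)$ depends only on level-$n$ coordinates. Consequently,

$$H\text{ is independent of }(U,\hat J). \tag{3}$$

Let $Q$ be the event that $\omega_1,\dots,\omega_n$ are distinct. Then $\mathbb P(Q^c)\le N^2/K\le\gamma$.

For $P\subseteq[n]$, the number of columns whose pattern contains $P$ is $Z(\{\omega_i:i\in P\})$. It equals $M$ for $P=\varnothing$. On $Q$, equation (2) expresses it in terms of $U$ when $0<|P|<n$, and in terms of $(U,\hat J)$ when $P=[n]$. These counts determine the histogram by inclusion–exclusion. Hence there is a histogram-valued function $\Gamma$ such that

$$G=\Gamma(U,\hat J)\quad\text{on }Q. \tag{4}$$

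### B.4 What the ERM Selects

Let $F$ be the event that no block from a level below $n$ contains $T$. It is determined by $U$ and has probability $a_n$. Write $L$ for the loss of the ERM, and put $L^*=1-pH$.

On $F\cap Q$, exactly $V_n+W_n\hat J$ entries contain $T$.

- If $H=1$, then $W_n\hat J$ of them are level-$n$ blocks, which have loss $1-p$.
- If $H=0$, then at least $W_n\hat J$ of them are copies of $T$, which have loss at least $1-N/K\ge1-\gamma$.

In both cases the remaining entries form a fraction at most $V_n/W_n\le\gamma$. By Item 2 of Lemma 1, the ERM selects uniformly among the entries containing $T$. Thus

$$\mathbb E\big[|L-L^*|\,\mathbf 1_{F\cap Q}\big]\le2\gamma. \tag{5}$$

By convexity, (5) also holds when $L$ is averaged over the seed of a randomized ERM.

### B.5 The Estimation Error

Let $c:[0,1]^2\to[0,1]$ be a cost function. For $b\in\{0,1\}$, let $\psi_b(G)$ be the average of $c(\mathcal E(S'),1-pb)$ over the matrices $S'$ with histogram $G$. Item 1 of Lemma 1 gives

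$$\mathbb E[c(\mathcal E(S),L^*)\mid\boldsymbol\omega]=\psi_H(G).$$

Using (4) and then (3),

$$\begin{aligned}
\mathbb E\big[c(\mathcal E(S),L^*)\mathbf 1_{F\cap Q}\big]
&\ge\mathbb E\big[\psi_H(\Gamma(U,\hat J))\mathbf 1_F\big]-\gamma\\
&\ge a_n\inf_{z\in[0,1]}\big\{\xi_n\,c(z,1)+(1-\xi_n)\,c(z,1-p)\big\}-\gamma.
\end{aligned}$$

For $c(z,l)=(z-l)^2$, the infimum is $p^2\xi_n(1-\xi_n)$. This cost is $2$-Lipschitz in $l$, so (5) gives

$$\mathbb E\,\Delta^2\ge a_np^2\xi_n(1-\xi_n)-5\gamma.$$

For $c(z,l)=\mathbf 1[|z-l|\ge p/2]$, the infimum is at least $\min\{\xi_n,1-\xi_n\}$. If $|\mathcal E(S)-L^*|\ge p/2$ and $|L-L^*|\le\sqrt\gamma$, then $|\Delta|>\varepsilon$. By (5) and Markov's inequality,

$$\mathbb P(|\Delta|>\varepsilon)\ge a_n\min\{\xi_n,1-\xi_n\}-\gamma-2\sqrt\gamma.$$

Both items follow from the choices of $n_0$ and $\gamma$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

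Draw an infinite i.i.d. sequence from a realizable distribution. Let $h_n$ be the output of $\mathcal A_\prec$ on the first $n\ge0$ examples, and let $L_n$ be its loss. Let $I_n$ indicate that $h_{n-1}$ misclassifies example $n$.

If $I_n=0$, then $h_n=h_{n-1}$. Hence, for every bounded function $g$,

$$\mathbb E[(1-I_n)g(L_n)]=\mathbb E[(1-L_{n-1})g(L_{n-1})]. \tag{6}$$

**Item 1.** Put $\Phi_n=\mathbb E(L_n-\frac34)^2\in[0,\frac9{16}]$. We use the identities

$$\big(L_n-\tfrac14-\tfrac12I_n\big)^2=\big(L_n-\tfrac34\big)^2+(1-I_n)\big(L_n-\tfrac12\big)$$

and $(1-l)(l-\frac12)=\frac1{16}-(l-\frac34)^2$. Together with (6), they give

$$\mathbb E\big(L_n-\tfrac14-\tfrac12I_n\big)^2=\tfrac1{16}+\Phi_n-\Phi_{n-1}.$$

The algorithm is symmetric in its examples. So each leave-one-out error indicator has the same joint law with $L_n$ as $I_n$ does. By convexity, replacing $I_n$ with their average $\mathrm{LOO}(S)$ cannot increase the left side. Summing over $n$ proves Item 1.

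**Item 2.** Put $\delta=1-2\varepsilon\le1/2$. Estimate $\varepsilon$ if $I_n=0$, and $1-\varepsilon$ otherwise. There are two ways to fail, and (6) bounds both:

$$\begin{aligned}
\mathbb P(I_n=0,\ L_n>1-\delta)&\le\delta\,\mathbb P(L_{n-1}>1-\delta),\\
\mathbb P(I_n=1,\ L_n<\delta)&\le\mathbb P(L_n<\delta)-(1-\delta)\,\mathbb P(L_{n-1}<\delta).
\end{aligned}$$

The events $L_{n-1}>1-\delta$ and $L_{n-1}<\delta$ are disjoint. The failure probability is therefore at most $\delta+\mathbb P(L_n<\delta)-\mathbb P(L_{n-1}<\delta)$. Summing over $n$ proves Item 2. ∎

**Proof of Corollary 1.** The upper bound is Item 1. For the lower bound, take $p=2/3$ and $\xi=3/4$ in Theorem 1 and sum over $n_0\le n\le N$. For every ERM and estimator, some fixed $\sigma$ then has average error at least $(1-n_0/N)(3/64-\eta)$. Let $N\to\infty$ and then $\eta\to0$. ∎

## Appendix D: Proof of Theorem 3

Since $2^k\le\sum_{i\le k}\binom Ni\le2^N$, we have $k+5\le t\le N+5$. Put $J=26t$ and $m^*=N+8t$.

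### D.1 The Prior

Let $g$ be the probability density on $[1/4,3/4]$ proportional to $\theta^{2J}(1-\theta)^{2J}$. For $m\in[m^*]$, define

$$Z_m=\int\theta^{-m}g(\theta)\,d\theta,\qquad R_m=\lceil Z_m\rceil,\qquad W_m=8^{m^*+2-m}.$$

As $1\le Z_m\le4^m$, we have $1\le R_m/Z_m\le2$ and $R_m\le4^m$.

Level $m$ has $R_m$ *groups*, each consisting of $W_m$ features. Independently, each group receives an accuracy $\theta$ with density $\theta^{-m}g(\theta)/Z_m$. To generate an example, draw an independent Bernoulli$(\theta)$ bit for each group and assign it to all the features of that group. The label is $1$.

Add one feature that always equals $1$, which ensures realizability. The number of features so far is at most

$$1+\sum_{m=1}^{m^*}4^mW_m\le8^{m^*+2}\le2^{27N+126}\le M.$$

Pad with features that always equal $0$, and apply a uniform permutation $\sigma$. The random accuracies and $\sigma$ define $\Pi$.

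### D.2 The Level of the Selected Feature

Fix $k<n\le N$. Call a pattern *admissible* if its size is at least $n-k$. The algorithm must select a column with an admissible pattern. There are at most $2^{t-5}$ such patterns, and the pattern of the padding features is not among them.

Fix an admissible pattern $P$ of size $s$. The number $X_m(P)$ of level-$m$ groups with this pattern is binomial, with mean

$$\mu_m=\frac{R_m}{Z_m}\int\theta^{s-m}(1-\theta)^{n-s}g(\theta)\,d\theta.$$

We need three estimates.

**(a)** The probability that $X_m(P)>0$ for some $m\le s-J$ is at most

$$2\sum_{i\ge J}(3/4)^i=8(3/4)^{26t}\le4^{-t}.$$

**(b)** At level $s+8t\le m^*$, we have $\mu_{s+8t}\ge(4/3)^{8t}4^{-k}\ge2^t$. Hence

$$\mathbb P\big(X_{s+8t}(P)=0\big)\le e^{-2^t}\le4^{-t}.$$

**(c)** The ratio $Y(P)=\sum_{m\ge s+J}W_mX_m(P)/W_{s+8t}$ satisfies

$$\mathbb E\,Y(P)\le2\sum_{i\ge J}4^i\,8^{8t-i}=4\cdot4^{-t}.$$

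Call the selected feature *typical* if it belongs to a group whose level $m$ satisfies $|m-s|<J$, where $s$ is the size of its pattern.

Suppose that the events in (a) and (b) occur for no admissible pattern. A selected feature with pattern $P$ is then atypical only if it is the always-correct feature or is counted by $Y(P)$. At least $W_{s+8t}\ge64$ features have pattern $P$. By Item 2 of Lemma 1, the conditional probability of an atypical selection is at most $1/64+\sum_{P'}Y(P')$, where the sum is over admissible patterns.

Combining the three estimates,

$$\mathbb P(\text{atypical})\le\frac1{64}+2^{t-5}\cdot6\cdot4^{-t}\le\frac1{64}+\frac6{1024}<\frac1{40}. \tag{7}$$

### D.3 The Posterior of Its Loss

Condition on $\sigma$ and on the bits of all groups in the $n$ examples. This determines the sample, the estimate and the selected feature. The accuracies remain independent.

If the selected feature is typical, its accuracy has a conditional density $f$ on $[1/4,3/4]$ proportional to $\theta^\alpha(1-\theta)^\beta$, where

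$$\alpha=2J+s-m\in[J,3J],\qquad\beta=2J+n-s\in[2J,3J].$$

The mode $\theta^*=\alpha/(\alpha+\beta)$ lies in $[1/4,3/5]$. Moreover, $(\ln f)'(\theta^*)=0$ and $(\ln f)''\ge-16(\alpha+\beta)\ge-96J$.

It follows that $f\ge e^{-1/2}f(\theta^*)$ on $[\theta^*,\theta^*+1/(10\sqrt J)]$, an interval contained in the support. Since $f$ integrates to $1$, we get $f(\theta^*)\le17\sqrt J$.

The loss $1-\theta$ is therefore within $\varepsilon$ of the estimate with conditional probability at most $34\varepsilon\sqrt{26t}\le175\varepsilon\sqrt t$. Adding (7) completes the proof. ∎

## Appendix E: Proof of Theorem 4

Put $\kappa=B^\ell r_2\cdots r_\ell$ and $\Lambda=BMr_1\kappa$, where an empty product equals $1$.

**Lemma 2.** *If $M>\kappa$, there are two labeled points and a map $\iota:\{0,1\}^M\to\mathbb R^M$ such that*

$$\{h\circ\iota:\ h\in\mathrm{Net}_M\text{ fits both points}\}=\mathrm{Dict}_M.$$

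*The two points are invariant under coordinate permutations, and $\iota$ commutes with these permutations.*

*Proof.* **Behavior near the origin.** Consider inputs $\tau\mathbf 1$ with $0<\tau<2/\Lambda$. We claim that every hidden pre-activation is affine in $\tau$ with an integer intercept, and that in layer $i$ its slope has absolute value at most $B^iMr_1\cdots r_{i-1}\le\Lambda/2$.

This is clear for the first layer. Such a pre-activation differs from its intercept by less than $1$. It is therefore either positive throughout the interval, in which case we call the neuron *active*, or nonpositive throughout. This gives the claim for the next layer.

Consequently $f(\tau\mathbf 1)=f(0)+s\tau$, with $f(0)$ an integer. The slope $s$ is the sum, over input-to-output paths whose hidden neurons are all active, of the product of the weights. So $s$ is an integer and $|s|\le\Lambda$.

**The two points.** Give label $0$ to $\mathbf 1/(\Lambda-\kappa+\frac12)$ and label $1$ to $\mathbf 1/(\Lambda-\kappa-\frac12)$. Both lie in the interval above. A network that fits them has $s>0$ and $-2<f(0)<0$. Hence $f(0)=-1$, and the two labels then force $s=\Lambda-\kappa$.

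**The weights.** Define the *deficit* of a path as $B^{\ell+1}$ minus its contribution to $s$. The deficits are nonnegative integers that sum to $\kappa<M$.

Consider a path from a first-layer neuron $v$ to the output. If it contains an inactive neuron, or if its weight product has absolute value below $B^\ell$, then each of its $M$ extensions to an input has positive deficit. This is impossible. Likewise, two paths from $v$ cannot have opposite signs, since every input would then lie on a path with positive deficit.

So all hidden neurons are active, and all paths from $v$ have product $\zeta_vB^\ell$ for one sign $\zeta_v$. Writing $w_{iv}$ for the first-layer weights, the total deficit is

$$\kappa\sum_{i,v}(B-\zeta_vw_{iv})=\kappa.$$

Exactly one summand equals $1$, and the others vanish. Let $j$ be its input index. Near $x^*=\mathbf 1/(\Lambda-\kappa)$, the network is affine, with $f(x^*)=0$ and gradient $(\Lambda/M)\mathbf 1-\kappa e_j$.

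**The embedding.** For $x\in\{0,1\}^M$, put $z=2x-\mathbf 1$ and

$$\iota(x)=x^*+\rho\left(\frac{\Lambda\sum_iz_i}{M(\Lambda-\kappa)}\,\mathbf 1-z\right).$$

There are finitely many networks. For small enough $\rho>0$, all these points therefore lie in the affine region of every network that fits the two labeled points. Then $f(\iota(x))=\rho\kappa z_j$, so the predicted label is $x_j$.

Finally, every $j$ occurs. Set one weight leaving input $j$ to $B-1$, all other weights to $B$, the hidden biases to $0$, and the output bias to $-1$. ∎

**Proof of Theorem 4.** Fix a small $\gamma>0$. Take $n_0$ and $\mathcal D$ from Theorem 1, with lower bound $3/64-\gamma$ and with $M>\kappa$. Let $\mathcal D'$ give mass $\gamma/2$ to each point of Lemma 2, and mass $1-\gamma$ to the image of $\mathcal D$ under $\iota$. By Lemma 2, $\mathcal D'$ is realizable, and $\mathcal D'_\sigma$ is obtained from $\mathcal D_\sigma$ in the same way.

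Condition on the mixture component of every example. For $n\ge n_1(\gamma)$, with probability at least $1-\gamma$, both special points occur and the number $n'$ of other examples is at least $n_0$. Also $n'\le N$.

On this event, the network ERM induces an ERM for $\mathrm{Dict}_M$ on $n'$ independent examples from $\mathcal D_\sigma$. The network's loss is $1-\gamma$ times the loss of the induced dictator. Apply Theorem 1 to the estimator $\mathcal E/(1-\gamma)$, noting that clipping it to $[0,1]$ can only reduce its error. This gives

$$\mathbb E\,\Delta^2\ge(1-\gamma)^3\big(3/64-\gamma\big),$$

which is at least $3/64-\eta$ for sufficiently small $\gamma$. ∎
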